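\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf Synchronization of the delayed cardiac pacemaker model\\ on graphs of logarithmic connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peskin's pacemaker with Akhmet's coupling (delayed, non-additive pulses and instantaneous capture near threshold) is considered on a graph with $n$ vertices. The parameters are generic and satisfy explicit inequalities, which hold for zero and for short delays. We prove that nearly identical oscillators with independent uniform initial values come to fire in unison, with probability tending to one, on every graph of vertex connectivity at least $C\ln n$. The bounds on the time of synchronization and on the non-identity depend neither on the graph nor on $n$. For a short positive delay and pulses smaller than half the threshold, lattices show that the order $\ln n$ cannot be lowered if the time is to stay bounded.
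\end{abstract}

\section{Introduction}

C. Peskin \cite{p} described the pacemaker of the heart as a population of leaky integrate-and-fire cells, each of which excites all the others. He conjectured that the cells come to fire in unison, even if they are not quite identical. Mirollo and Strogatz \cite{ms} proved this for identical cells and almost all initial values, and asked what happens when a cell acts only on its neighbors. For chains and grids, the simulations in \cite{cwj} gave a time of synchronization that grows with the size of the network.

Delay is a second difficulty. Purely delayed excitation leads to out-of-phase locking \cite{epg}, and for moderate coupling and delay it excludes complete synchronization \cite{wc}. Akhmet \cite{a} restored unison by a coupling with two features. A cell close to threshold reacts to a firing at once, while the other cells react after a delay. Also, simultaneous pulses do not add. His conditions of synchronization concern all-to-all coupling. He remarked that the time of synchronization does not grow with the number of cells, provided that the parameters are taken closer to zero, and suggested reading this as a small-world phenomenon.

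Theorems for large classes of graphs have been obtained with other kinds of response. The closest results known to us are those of Nishimura and Friedman \cite{nf1,nf2}, who proved synchronization with delays, with high probability from random phases, on graphs of large degree. Their response curves are inhibitory in the first part of the cycle, and the extension to unequal frequencies in \cite{n} lets the oscillators adjust their frequencies. Global results also exist for randomly emitted pulses \cite{kkbt} and for an inhibitory coupling on trees \cite{lyu}.

In the present article we show that Akhmet's purely excitatory coupling synchronizes non-identical leaky cells on \emph{every} graph with $n$ vertices and vertex connectivity at least $C\ln n$, in a time that depends neither on $n$ nor on the graph (Theorem \ref{main}). No expansion, symmetry or balance of degrees is needed, and the diameter may be of order $n/\ln n$. The assumptions are as follows.
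\begin{itemize}
\item The initial values are random, and the conclusion holds with probability tending to one.
\item The cells are nearly identical, with a tolerance independent of $n$ and of the graph.
\item The parameters satisfy inequalities (\ref{short}) and (\ref{U}), which are true for zero and for short delays, and they avoid an exceptional set of measure zero.
\item A captured cell fires, and so captures its own neighbors near threshold without delay.
\end{itemize}
We also prove that, for a short positive delay and pulses smaller than half the threshold, the time of synchronization generically tends to infinity on lattices of degree $o(\ln n)$ (Theorem \ref{lattice}). So the logarithm is the correct order.

The idea of comparing a network with a prototype is taken from \cite{a}. There the prototype is a couple of oscillators and the coupling is weak. Ours is a continuum of oscillators at the given strength of coupling. We show that it locks after finitely many firings, and that the network repeats its history firing by firing. For general graphs we use the theorem on vertex sampling of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn \cite{cg}.

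\section{The continuum of identical oscillators}\label{sec2}

Consider first identical oscillators, coupled all-to-all, which between events satisfy
\begin{equation}\label{ode}
x_i'=S-\gamma x_i,\qquad \gamma>0,\quad \kappa=S/\gamma>1 .
\end{equation}
Fix $0<\epsilon<1$ and $\tau\ge0$. Call an oscillator \emph{ready} if $x_i\ge1-\epsilon$. When some oscillator reaches or exceeds the threshold $1$, all ready oscillators fire and are reset to $0$. We call this set a \emph{volley}. Every other oscillator jumps up by $\epsilon$ a time $\tau$ later, whatever the size of the volley. We call this jump a \emph{response}.

Put $b=\kappa-1$ and $q=e^{\gamma\tau}$. Throughout the paper we assume, as in \cite{a}, that
\begin{equation}\label{short}
bq<b+\epsilon .
\end{equation}
This says that an oscillator which is not ready cannot reach threshold within time $\tau$ without a response. Hence consecutive volleys are at least $\tau$ apart.

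Let the initial values fill $[0,1]$. Denote the moments of the volleys by $0=T_0\le T_1\le\ldots$, and set
\begin{equation}\label{PLW}
z_m=e^{\gamma T_m},\quad P_m=\epsilon q\sum_{l=0}^m z_l,\quad
L_m=P_{m-1}+(b+\epsilon)z_m,\quad W_m=P_m+\kappa z_m .
\end{equation}
Empty sums are zero. The quantity $(\kappa-x_i)e^{\gamma t}$ is constant between events, and the response to volley $l$ lowers it by $\epsilon qz_l$. Give an oscillator the \emph{label} $a_i=\kappa-x_i(0)\in[b,\kappa]$ until it first fires, and the label $a_i=W_j$ if it last fired in volley $j$. Just before the reset in volley $m$ we then have
\[
(\kappa-x_i)z_m=a_i-P_{m-1}.
\]
So this volley takes the labels $a_i\le L_m$, and its moment is determined by the least label present. That is, $z_0=1$ and
\begin{equation}\label{rec}
\begin{split}
bz_m&=\max\{bqz_{m-1},\,A_m\},\qquad A_m=w_m-P_{m-1},\\
w_m&=\inf\{a\in[b,\kappa]\cup\{W_0,\ldots,W_{m-1}\}:\ a>L_{m-1}\}.
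\end{split}
\end{equation}
From now on we take (\ref{PLW}) and (\ref{rec}) as the definition of a sequence of numbers, the \emph{prototype}. It depends only on $\kappa,\epsilon,q$.

The sequences $L_m$ and $W_m$ increase strictly to infinity, $W_m>L_m$, and $L_0<\kappa<W_0$. Let $K$ be the least index with $L_{K-1}\ge\kappa$. For $1\le m<K$ we have $w_m=L_{m-1}$ and $A_m=(b+\epsilon-\epsilon q)z_{m-1}$, so that $z_m=q^m$. For $m\ge K$ let $j(m)\le m-1$ be the least $j$ with $W_j>L_{m-1}$. Then $w_m=W_{j(m)}$ and
\begin{equation}\label{A}
A_m=\kappa z_{j(m)}-\epsilon q\sum_{l=j(m)+1}^{m-1}z_l .
\end{equation}
Call an index $m\ge1$ \emph{forced} if $z_m=qz_{m-1}$. All other indices, including $0$, are \emph{free}.

\begin{definition}
The parameters are \emph{regular, with $p$ groups}, if the following two conditions hold.
\begin{itemize}
\item[(R1)] No $L_m$ is equal to $\kappa$ or to any $W_j$.
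\item[(R2)] There is $m_0\ge K$ such that $j(m)=m-p$ and $A_m\ne bqz_{m-1}$ for $m\ge m_0$, and the free indices $m\ge m_0$ either are absent or form one residue class modulo $p$.
\end{itemize}
\end{definition}

The prototype is a single motion, so we cannot discard a null set of initial values as in \cite{ms}. We have to show that this particular motion does not land on an unstable periodic one. The reason turns out to be algebraic.

\begin{lemma}\label{generic}
Assume that $\tau>0$, or that $\tau=0$ and $1/\epsilon$ is not an integer. If $\kappa$ is transcendental over the field $\mathbb K=\mathbb Q(\epsilon,q)$, then the parameters are regular.
\end{lemma}

\begin{proof}
The number $b$ is transcendental over $\mathbb K$. By (\ref{rec}) and (\ref{A}), each $z_m$ is a polynomial in $b$ and $1/b$ with coefficients in $\mathbb K$, and this representation is unique.

\emph{Step 1: the pattern becomes periodic.} For $m\ge K$ we have $W_{j(m)}\le P_{m-1}+bz_m<L_m$, whence $j(m+1)\ge j(m)+1$. The positive integers $m-j(m)$ therefore do not increase, and eventually equal some $p$. Put $d_l=z_l-qz_{l-1}\ge0$. For large $m$, formula (\ref{A}) and the inequality $A_{m-1}\le bz_{m-1}$ give
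\begin{equation}\label{persist}
A_m-bqz_{m-1}\le A_m-qA_{m-1}=\kappa d_{m-p}-\epsilon q\sum_{l=m-p+1}^{m-1}d_l .
\end{equation}
So $m$ is forced whenever $m-p$ is forced. Consequently, from some index on, the free indices form a fixed number $r$ of residue classes modulo $p$.

\emph{Step 2: $r\le1$.} Suppose that $r\ge2$. List the large free indices as $f_1<f_2<\ldots$, so that $f_{i+r}=f_i+p$. Put
\[
u_i=z_{f_i},\qquad \sigma_i=1+q+\ldots+q^{f_{i+1}-f_i-1},\qquad \Sigma_i=\sum_{s=0}^{r-1}\sigma_{i+s}u_{i+s}.
\]
Then $\sigma_{i+r}=\sigma_i$, and the equation $bz_m=A_m$ at $m=f_{i+r}$ reads
\begin{equation}\label{back}
(\kappa+\epsilon q)u_i=\epsilon q\Sigma_i+bu_{i+r}.
\end{equation}
Move the term $\epsilon q\sigma_iu_i$ to the left. What remains on the right is positive, so the resulting coefficient of $u_i$ is positive. Thus $u_i$ is a linear combination of $u_{i+1},\ldots,u_{i+r}$ with positive, $r$-periodic coefficients. By successive substitution, the vectors $U_h=(u_{hr+1},\ldots,u_{hr+r})$ satisfy $U_h=\mathcal MU_{h+1}$ for a fixed matrix $\mathcal M$ with positive entries. Hence $U_h$ lies in the image of the positive cone under every power of $\mathcal M$. By Perron's theorem these images shrink to the ray of the positive eigenvector. Therefore $u_{i+r}=\lambda u_i$ for all $i$, with a constant $\lambda>1$. (This is a backward form of the expansion of the firing map in \cite{ms}; see also \cite{mse}.)

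Now (\ref{back}) becomes $Du_i=\epsilon q\Sigma_i$, where $D=\kappa+\epsilon q-b\lambda$. In particular $D>0$. Since $\Sigma_{i+1}-\Sigma_i=(\lambda-1)\sigma_iu_i$, we obtain
\[
u_{i+1}=(1+\theta\sigma_i)u_i,\qquad \theta=\epsilon q(\lambda-1)/D>0 .
\]
It follows that $\lambda=\prod_{i=1}^r(1+\theta\sigma_i)=1+\theta g(\theta)$, where $g$ is a polynomial of degree $r-1$ with positive coefficients in $\mathbb K$. The definitions of $\theta$ and $D$ give $D=\epsilon qg(\theta)$ and $D=1+\epsilon q-b\theta g(\theta)$. Hence
\[
b=\Psi(\theta),\qquad \Psi(X)=\frac{1+\epsilon q-\epsilon q\,g(X)}{X\,g(X)} .
\]
The numerator does not vanish at the roots of $g$. It is positive at $\theta$, because $b>0$, and so it is positive at $0$. Thus $\Psi$ is a rational function of degree $r$.

On the other hand, $\theta=(u_2/u_1-1)/\sigma_1=\varphi(b)$ for a rational function $\varphi$ over $\mathbb K$. As $b$ is transcendental, $\Psi(\varphi(X))=X$ identically. Degrees multiply under composition, so $r\deg\varphi=1$. This is a contradiction.

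\emph{Step 3: the inequality in} (R2). It holds at free indices. Let $m$ be large and forced. If $r=1$, then $d_{m-p}=0$ and the sum in (\ref{persist}) has a positive term, so $A_m<bqz_{m-1}$. If $r=0$ and $q>1$, equality would mean $b+1-\epsilon q(q+\ldots+q^{p-1})=bq^p$, which puts $b$ in $\mathbb K$. If $q=1$, no index $m\ge K$ is forced, since $A_m>L_{m-1}-P_{m-1}=bz_{m-1}$. So (R2) holds.

\emph{Step 4: condition} (R1). Let the \emph{order} of a polynomial in $b$ and $1/b$ be the highest power of $1/b$ in it. A forced step preserves the order of $z_m$. We show by induction that a free step raises it by one.

Let $m\ge1$ be free, let $j=j(m)$, and let $f$ be the last free index before $m$. If $j<f$, the terms of (\ref{A}) with $l\ge f$ add up to $z_f$ times a negative element of $\mathbb K$, and the other terms have lower order. If $j\ge f$, then $A_m=(b+1-c)z_j$ with $c\in\mathbb K$, and $c<1$ because $A_m=bz_m>bz_j$. In both cases $A_m$ has the order of $z_f$, and the order of $z_m=A_m/b$ is higher by one.

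Suppose now that $W_j=L_m$. Then $j<m$ and
\[
(b+1)z_j=\epsilon q\sum_{l=j+1}^{m-1}z_l+(b+\epsilon)z_m .
\]
Let $f$ be the last free index not exceeding $m$. If $j<f$, the terms with indices at least $f$ add up to $(bq^{m-f}+c')z_f$ with $0<c'\in\mathbb K$. All other terms have lower order, so the equality is impossible. If $j\ge f$, it becomes
\[
b+1=\epsilon q(q+\ldots+q^{m-j-1})+(b+\epsilon)q^{m-j}.
\]
Similarly, $L_m=\kappa$ implies $1\le m<K$ and $b+1=\epsilon(q+\ldots+q^m)+(b+\epsilon)q^m$. For $q>1$ each of these two equations puts $b$ in $\mathbb K$. For $q=1$ each makes $1/\epsilon$ an integer. So (R1) holds.
\end{proof}

It remains to find when there is only one group. For $j\ge2$ put
\[
\Lambda_j=\max\Big\{q^j,\ \frac{\kappa-\epsilon q(q+\ldots+q^{j-1})}{b}\Big\},\qquad
\ell_j=(b+\epsilon)q^{j-2}+\epsilon\sum_{l=1}^{j-2}q^l ,
\]
and consider the condition
\begin{equation}\label{U}
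\Lambda_j\ell_j\ge\kappa q^{j-1}\qquad\text{for all integers } 2\le j<1+1/\epsilon .
\end{equation}
If $q=1$ and $s=(j-1)\epsilon<1$, then
\[
\Lambda_j\ell_j=(\kappa-s)(b+s)/b=\kappa+s(1-s)/b>\kappa .
\]
So, for any $\kappa$ and $\epsilon$, both (\ref{short}) and (\ref{U}) hold for $\tau=0$ and for all sufficiently small $\tau>0$.

\begin{theorem}\label{proto}
Fix $\epsilon$ and $\gamma\tau$, with $1/\epsilon$ not an integer if $\tau=0$. Then all but countably many of the values of $\kappa$ allowed by {\rm(\ref{short})} give regular parameters. If regular parameters satisfy {\rm(\ref{U})}, then $p=1$.
\end{theorem}

\begin{proof}
Only countably many numbers are algebraic over $\mathbb K$, so the first assertion follows from Lemma \ref{generic}.

Let the parameters be regular with $p\ge2$. Take $m\ge m_0$ such that $m+1,\ldots,m+p-1$ are forced. By (\ref{rec}), (\ref{A}) and (R2), we have $z_{m+l}=q^lz_m$ and $z_{m+p+l}=\Lambda_pq^lz_m$ for $0\le l<p$. Since $j(m+2p-1)=m+p-1$, we have $W_{m+p-1}>L_{m+2p-2}$. Subtracting $P_{m+p-1}$ and dividing by $z_m$, we get
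\[
\kappa q^{p-1}>\Lambda_p\ell_p .
\]
If $p<1+1/\epsilon$, this contradicts (\ref{U}). Otherwise it contradicts the inequalities $\Lambda_p\ge q^p$ and $\ell_p\ge b+(p-1)\epsilon\ge\kappa$.
\end{proof}

\section{Non-identical oscillators on a graph: the general case}\label{sec3}

Let the oscillators be the $n$ vertices of an undirected graph $G$. Between events,
\begin{equation}\label{ode2}
x_i'=(S+\mu_i)-(\gamma+\zeta_i)x_i .
\end{equation}
Oscillator $i$ has threshold $1+\xi_i$, and its responses have size $\epsilon+\epsilon_i$. As before, it is ready if $x_i\ge1-\epsilon$. We call the oscillators \emph{$\delta$-identical} if $|\mu_i|,|\zeta_i|,|\xi_i|,|\epsilon_i|\le\delta$ for all $i$. The initial values lie in $[0,1]$, and no response is pending at $t=0$. At any moment $t$ the following rules are applied in order.
\begin{itemize}
\item[(i)] The responses due at $t$ take place.
\item[(ii)] If some oscillators are at or above their thresholds, a volley $F$ fires and is reset to $0$. It is the smallest set that contains these oscillators and contains every ready neighbor of each of its members.
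\item[(iii)] Every oscillator outside $F$ with at least one neighbor in $F$ is due one response at $t+\tau$.
\end{itemize}
For the complete graph this is the model of \cite{a}. For $\tau>0$ the motion is constructed by steps of length $\tau$. For $\tau=0$ the responses follow the reset immediately, after which (ii) is applied again. In that case the existence of our motions for all time is part of the proof below. We say that the oscillators fire \emph{in unison} if every volley contains all of them.

For an integer $H$ define
\[
V_l=\{i:\ (l-1)/H\le x_i(0)\le l/H\},\qquad l=1,\ldots,H .
\]
We begin with the complete graph. Denote its volleys by $F_0,F_1,\ldots$ and their moments by $t_0,t_1,\ldots$. Assign labels as in Section \ref{sec2}: $a_i=\kappa-x_i(0)$ before the first firing, and $a_i=W_j$ after firing in $F_j$. Here the numbers $W_j$ are those of the prototype. In this section $o(1)$ denotes a quantity that tends to zero with $\delta+1/H$, uniformly in $n$, in the oscillators and in their initial values.

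\begin{lemma}\label{shadow}
Assume {\rm(\ref{short})} and {\rm(R1)}, and fix $M$. Let the graph be complete, the oscillators $\delta$-identical, and all $V_l$ nonempty. If $\delta+1/H$ is small enough, then the following holds for $m\le M$.
\begin{itemize}
\item[(a)] $t_m=T_m+o(1)$. For $m\ge1$ we have $t_m\ge t_{m-1}+\tau$, with equality if $A_m<bqz_{m-1}$.
\item[(b)] $F_m$ contains all oscillators with label less than $L_m-o(1)$, and none with label greater than $L_m+o(1)$.
\item[(c)] $F_m$ contains one of the sets $V_l$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction. Since $V_H$ is nonempty, $t_0=o(1)$. Suppose that (a) holds up to the index $m$, and (b) for smaller indices. By the time of volley $m$, an oscillator has made exactly one response to each earlier volley since its last firing, or since the start. Integrating (\ref{ode2}) through these at most $M$ jumps, we find that just before the reset
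\[
\kappa-x_i=(a_i-P_{m-1})/z_m+o(1).
\]
The volley consists of the oscillators with $\kappa-x_i\le b+\epsilon$. This gives (b) for $m$.

After the reset no oscillator is ready, and only the responses to $F_m$ are pending. Inequality (\ref{short}) is strict, so for small $\delta$ no oscillator fires before $t_m+\tau$. Just after the responses at that moment we have, with the new labels,
\begin{equation}\label{after}
\kappa-x_i=(a_i-P_m)/(qz_m)+o(1).
\end{equation}
By (b) and (R1), a label $W_j$ with $j\le m$ is now present if and only if $W_j>L_m$, and in that case it is carried by all of $F_j$. The initial labels above $L_m+o(1)$ are present, and those below $L_m-o(1)$ are not. Initially every subinterval of $[b,\kappa]$ of length $2/H$ contained a label, and $L_m\ne\kappa$. Therefore the least label present is $w_{m+1}+o(1)$.

The next volley occurs at the first moment, from $t_m+\tau$ on, at which an oscillator is at or above its threshold. By (\ref{after}),
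\[
e^{\gamma t_{m+1}}=\max\{qz_m,\,A_{m+1}/b\}+o(1)=z_{m+1}+o(1).
\]
If $A_{m+1}<bqz_m$, then (\ref{after}) shows that the oscillator with the least label is above threshold already at $t_m+\tau$. This proves (a) for $m+1$.

For (c), put $L_{-1}=b$. If $m<K$, then by (b) the volley $F_m$ contains all oscillators whose initial label lies in the middle third of $(L_{m-1},\min\{L_m,\kappa\})$. For large $H$ these include some $V_l$. If $m\ge K$, then $L_{m-1}<W_{j(m)}<L_m$. So $F_m\supseteq F_{j(m)}$, and (c) follows by induction.
\end{proof}

A nonempty set of vertices is a \emph{connected dominating set} if it induces a connected subgraph and every other vertex has a neighbor in it. Any larger set then has the same property. We call the initial state \emph{$H$-mixed} if each of $V_1,\ldots,V_H$ is a connected dominating set of $G$.

\begin{theorem}\label{det}
Assume {\rm(\ref{short})}, and let the parameters be regular with $p$ groups. There exist $\delta>0$, $H$ and $T^*$, depending only on $S,\gamma,\epsilon,\tau$, with the following property. On any graph, the motion of $\delta$-identical oscillators from an $H$-mixed state coincides with their motion on the complete graph. For $t\ge T^*$ it is periodic, and the oscillators form $p$ groups that fire in turn. If $p=1$, in particular if {\rm(\ref{U})} holds, they fire in unison for $t\ge T^*$.
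\end{theorem}

\begin{proof}
By (R2) there is $m_1\ge m_0+p$ such that the $p-1$ indices $m_1-p+2,\ldots,m_1$ are forced. The indices $m_1+2,\ldots,m_1+p$ are then forced too. Put $M=m_1+p$ and $T^*=T_{m_1}+1$. Note that $T_M>T_{m_1}$, since for $\tau=0$ all indices $m\ge K$ are free. Choose $\delta<\epsilon$ and $H$ so that Lemma \ref{shadow} applies and gives $t_{m_1}<T^*$ and $t_M>t_{m_1}$.

Consider first the complete graph. For $m_0\le m\le M$ the labels present before volley $m$ are $W_{m-p},\ldots,W_{m-1}$, and only the first of them is below $L_m$. Hence $F_{m-p},\ldots,F_{m-1}$ partition the oscillators, and $F_m=F_{m-p}$. By (R2) and Lemma \ref{shadow}(a), the volleys $m_1-p+1,\ldots,m_1$ follow one another at intervals of exactly $\tau$. So do the volleys $m_1+1,\ldots,M$, which consist of the same sets in the same order.

Every oscillator therefore has the same history since its last reset just after volley $m_1$ as just after volley $M$. Its value and its pending response are the same at these two moments. So the motion is periodic from $t_{m_1}$ on. In particular, by Lemma \ref{shadow}(c), \emph{every} volley of this motion contains some $V_l$, and thus is a connected dominating set of $G$.

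Now consider the motion on $G$. Suppose that it agrees with the motion on the complete graph until volley $m$ is about to fire, as it does for $m=0$. The set of ready oscillators is then $F_m$, and one of them is at or above threshold. Since $F_m$ is connected, rule (ii) fires all of it. Since $F_m$ is dominating, rule (iii) gives every other oscillator exactly one response. The same happens on the complete graph, so the motions agree until volley $m+1$. Induction and Theorem \ref{proto} finish the proof.
\end{proof}

Recall that a graph is \emph{$k$-connected} if it has more than $k$ vertices and stays connected after the removal of fewer than $k$ of them. We use the following part of the main theorem of \cite{cg}.

\begin{quote}
\emph{There is an absolute constant $\beta$ with this property. If the vertices of a $k$-connected graph with $n$ vertices are sampled independently with probability $\pi\ge\beta\sqrt{(\ln n)/k}$, then the sample induces a connected subgraph with probability tending to one as $n\to\infty$, uniformly in the graph.}
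\end{quote}

Our main result follows. The use of random phases to provide each vertex with a suitable neighbor appears in \cite{nf2}. Here the groups have to be connected as well.

\begin{theorem}\label{main}
Assume {\rm(\ref{short})} and {\rm(\ref{U})}, and let the parameters be regular. There exist positive $\delta$, $C$ and $T^*$, depending only on $S,\gamma,\epsilon,\tau$, such that the following holds. Let $\delta$-identical oscillators be placed on a $k$-connected graph with $n$ vertices. Let their initial values be independent, with
\[
\mathbb P(x_i(0)\in J)\ge\rho\,|J|\qquad\text{for all $i$ and all intervals } J\subseteq[0,1],
\]
where $0<\rho\le1$. If $\rho^2k\ge C\ln n$, then the probability that the oscillators fire in unison for all $t\ge T^*$ tends to one as $n\to\infty$, uniformly in all these choices.

Without {\rm(\ref{U})}, the same is true with unison replaced by the periodic firing of $p$ groups.
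\end{theorem}

\begin{proof}
Take $\delta,H,T^*$ from Theorem \ref{det}, and let $C=\max\{\beta^2H^2,2H\}$. Fix $l$. The vertices belong to $V_l$ independently, each with probability at least $\pi=\rho/H$. By independent thinning, $V_l$ contains a sample in which this probability is exactly $\pi$. Since $\pi\ge\beta\sqrt{(\ln n)/k}$, the sample is connected with probability tending to one. All degrees are at least $k$, so it fails to be dominating with probability at most $ne^{-\pi k}\le1/n$.

The number $H$ is fixed. Hence the initial state is $H$-mixed with probability tending to one, and Theorem \ref{det} applies.
\end{proof}

\begin{remark}
For uniform initial values $\rho=1$, and the condition is $k\ge C\ln n$. But $\rho$ may also tend to zero. Take arbitrary initial values, and replace each of them independently, with probability $\rho=\sqrt{C(\ln n)/k}$, by a uniform one. The theorem applies to the result. So, when $k$ is much larger than $\ln n$, scrambling a vanishing fraction of the cells is enough to bring any initial state into the basin of unison.
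\end{remark}

\section{The lattice result}

A simple model of a tissue is the box $\{1,\ldots,N\}^d$, in which two distinct cells are neighbors if $|i-j|_\infty\le R$. Here $d\ge1$ is fixed, $1\le R<N$ and $n=N^d$. The degrees lie between $R^d$ and $(3R)^d$.

A set that meets every cube of $R^d$ cells is a connected dominating set. Indeed, the cubes of $(R+1)^d$ cells are cliques that cover the box, and two of them that differ by a unit shift have a cube of $R^d$ cells in common. In particular, the lattice is $R^d$-connected.

On a lattice of small degree, unison is held up by a traveling wave which the initial values happen to contain. Arguments based on rare local patterns are familiar for excitable cellular automata \cite{fgg}. The profile of our wave is
\[
X_1=\kappa(1-q^{-1}),\qquad X_l=\kappa(1-q^{-l})+\epsilon q^{2-l},\quad l\ge2 .
\]
It is the value, a time $l\tau$ after a reset, of a solution of (\ref{ode}) that makes one response, at age $2\tau$. We shall assume that
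\begin{equation}\label{wave}
\tau>0,\qquad \kappa(1-q^{-2})+2\epsilon<1,\qquad X_l\ne1-\epsilon\ \text{ for all } l .
\end{equation}
The second condition holds if $\epsilon<1/2$ and the delay is short. The third excludes countably many $\kappa$ for given $\epsilon$ and $q$.

\begin{theorem}\label{lattice}
Assume {\rm(\ref{short})}, and let the initial values on the lattice be independent and uniform in $[0,1]$.
\begin{itemize}
\item[(a)] Let the parameters be regular and satisfy {\rm(\ref{U})}, and take $\delta,H,T^*$ from Theorem \ref{det}. Then $\delta$-identical oscillators fire in unison for $t\ge T^*$ with probability at least $1-Hn\exp(-R^d/H)$.
\item[(b)] Let {\rm(\ref{wave})} hold. There are $\delta,c>0$, depending only on $S,\gamma,\epsilon,\tau,d$, such that for $\delta$-identical oscillators the following is true. If $t\ge1$ and $(Rt)^d\le c\ln n$, then the probability that some volley in $[0,t]$ contains all oscillators tends to zero as $n\to\infty$.
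\end{itemize}
\end{theorem}

\begin{proof}
A given $V_l$ misses a given cube of $R^d$ cells with probability at most $\exp(-R^d/H)$, and there are at most $n$ such cubes. So (a) follows from Theorem \ref{det}. We turn to (b).

By (\ref{wave}), the numbers $X_l$ increase to $\kappa$ and $X_2<1-\epsilon$. Hence there is $h\ge3$ with
\begin{equation}\label{h}
X_{h-1}<1-\epsilon<X_h<1,
\end{equation}
where the last inequality follows from (\ref{short}). Put $M=\lfloor t/\tau\rfloor+1$ and $Q=2h(M+1)$. In a cube of side $2(Q+1)R+1$ with center $v$, consider the shells
\[
B_s=\{i:\ sR<|i-v|_\infty\le(s+1)R\},\qquad 1\le s\le Q .
\]
For $d=1$ keep only the cells $i>v$. Each shell is connected. For $1<s<Q$, a cell of $B_s$ has neighbors in both $B_{s-1}$ and $B_{s+1}$, and has none outside these three shells.

Let $\eta>0$ be small. Call the cube \emph{seeded} if the initial values in each $B_s$ lie in $[1-\eta,1]$ when $h$ divides $s$, and in $[X_l,X_l+\eta]$ when $s\equiv-l\pmod h$, $1\le l<h$. Below, $o(1)$ refers to $\delta+\eta\to0$ and is uniform in $n,R,t$.

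\emph{Step 1: the wave.} Let the cube be seeded. For a multiple $s$ of $h$ in $[1,Q]$, let $e_s=o(1)$ be the first moment at which a cell of $B_s$, moving by (\ref{ode2}), is at or above threshold. For the other integer multiples of $h$ put $e_s=0$. We prescribe a motion of the shells. For each multiple $s$ of $h$ and each $m\ge0$, shell number $s+m$ is reset at the moment $e_s+m\tau$, and the two adjacent shells respond a time $\tau$ later.

After a reset, a cell responds to the next shell at age $2\tau$. It responds to the previous shell at age $h\tau+o(1)$, and is then reset again. A cell that starts near $X_l$ behaves, up to $o(1)$, as a cell of age $l\tau$. Errors do not accumulate, since each reset erases them. Up to age $(h-1)\tau+o(1)$ the value of a cell is at most $X_{h-1}+o(1)$. It then rises to $X_h+o(1)$, and the second response lifts it to $X_h+\epsilon+o(1)$. By (\ref{h}) we can fix $\delta$ and $\eta$ so small that the prescribed motion has three properties.
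\begin{itemize}
\item[(1)] No cell is ready at a moment when an adjacent shell is reset.
\item[(2)] A cell is at or above threshold only at the resets of its shell. At each of these, the whole shell is ready and contains such a cell.
\item[(3)] If $s\equiv m-1\pmod h$, then no cell of $B_s$ is ready during $[m\tau,(m+1)\tau)$.
\end{itemize}

\emph{Step 2: the rest of the lattice disturbs the wave at finite speed.} Suppose that the true motion agrees with the prescribed one on $[0,m\tau)$ in the shells $B_u,\ldots,B_{u'}$, and that there are at least $4h$ of these. For $m=0$ we take $u=1$ and $u'=Q$. The responses during $[m\tau,(m+1)\tau)$ are caused by volleys before $m\tau$. So in $B_{u+1},\ldots,B_{u'-1}$ they are the prescribed ones.

Among the first $h$ of these shells there is one as in (3), and among the last $h$ there is another. Their cells cannot fire during $[m\tau,(m+1)\tau)$, whatever their neighbors do, and so no capture passes through them. In these two shells and between them the motion is therefore determined by the values at the start of the interval and by the prescribed responses. By (1), (2) and the connectedness of the shells, it is the prescribed motion.

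Thus the agreement extends to $[0,(m+1)\tau)$ with the loss of at most $h$ shells at each end. By the choice of $Q$ this can be repeated $M$ times. In each of the $M$ intervals some shell does not fire. So no volley in $[0,t]$ contains all oscillators.

\emph{Step 3: a seeded cube exists.} Since $t\ge1$, the side of the cube is at most $C_1Rt$, where $C_1$ depends only on $h$ and $\tau$. Put $c=1/(4C_1^d\ln(1/\eta))$. A given cube is seeded with probability at least $\eta^{(C_1Rt)^d}\ge n^{-1/4}$. It has $O(\ln n)$ cells, so for large $n$ the box contains at least $n^{1/2}$ disjoint cubes of this size. The probability that none is seeded is at most $\exp(-n^{1/4})$.
\end{proof}

When the assumptions of both parts hold, the time of synchronization is bounded, with probability tending to one, if $R^d\ge2H\ln n$. It tends to infinity in probability if $R^d=o(\ln n)$. As the lattice is $R^d$-connected, $\ln n$ cannot be replaced in Theorem \ref{main} by a function of smaller order.

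\begin{remark}
Theorem \ref{main} cannot be strengthened to a statement about almost every initial state. Assume (\ref{wave}), close the box into a torus whose side is a multiple of $hR$, and replace the shells by parallel slabs of width $R$. Properties (1) and (2) show that the wave is then a true motion for all time. So an open set of initial states never synchronizes, even when $R=N/h$ and the connectivity is proportional to $n$.
\end{remark}

\section{Two numerical examples}

Regularity can also be checked directly from (\ref{rec}). Let $\kappa=2$ and $\epsilon=0.3$.

For $\tau=0$ we have $K=4$, $z_0=\ldots=z_3=1$, $z_4=1.1$ and $z_5=1.37$. Each of the volleys $4$ and $5$ unites two groups, and two groups remain. They obey $z_m=2z_{m-2}-0.3z_{m-1}$ until $1.3z_m\ge2z_{m-1}$. This first happens, with strict inequality, at $m=16$, where $z_{15}\approx13.89$ and $z_{16}\approx21.93$. The parameters are regular with $p=1$. So, for small $\delta$ and large $H$, every $H$-mixed network on any graph first fires in unison in volley number $16$, at a time close to $3.09/\gamma$. This is about four and a half periods of an isolated cell. By continuity the same holds for all sufficiently small $\tau>0$.

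Now let $q=1.016$, which satisfies (\ref{short}). As long as the indices are forced, we have
\[
L_m=20.35q^m-19.05,\qquad W_m=21.3548q^m-19.05,\qquad P_{m-1}+bq^m=20.05q^m-19.05 .
\]
Here $L_2<\kappa<L_3$ and $20.35q^3<21.3548<20.05q^4$. By induction, $j(m)=m-4$ and $A_m<bqz_{m-1}$ for all $m\ge4$. The parameters are regular with $p=4$. For small $\delta$ and large $H$, every $H$-mixed network splits into four groups, which trigger one another at intervals $\tau$ forever. So condition (\ref{U}) cannot be omitted from the assertions on unison.

\section{Conclusion}

The pacemaker model with delayed, non-additive pulses and instantaneous capture has been studied on general graphs. For regular parameters, nearly identical cells and random initial values, every graph of connectivity at least $C\ln n$ behaves with high probability exactly as the complete graph does. Whether and when the cells reach unison is decided by one recursion, and inequality (\ref{U}) guarantees that they do. This gives the small-world property suggested in \cite{a} at fixed coupling and fixed non-identity, even on graphs of large diameter. Under (\ref{wave}), the property fails on lattices of sublogarithmic degree.

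The proof uses both features of the coupling, and it requires a common delay. It does not cover additive pulses, or a capture that spreads at finite speed. Theorem \ref{lattice}(b) only bounds the time of synchronization from below. We do not know whether a large lattice of fixed range ever synchronizes from random initial values.

\end{document}
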